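# An Oracle Inequality for Order-Adaptive Distributed Integral Control Without Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider single-integrator agents that must follow an unknown target. Each agent measures one sum of relative errors in white noise. The agents share a clock but exchange no messages. We construct one order-adaptive integral controller that is linear between switching instants, keeps $O(\log t)$ states per agent, and uses no knowledge of the graph, the noise intensity or the target.

On every directed graph rooted at the target, and for every target of at most polynomial growth, the squared error integrated up to $T=2^m$ is almost surely $O((\log T)^{24}\,\mathcal C(T))$. Here $\mathcal C(T)$ is the infimum, over piecewise polynomials with arbitrary breakpoints and degrees, of the number of coefficients plus the squared distance to the target. Under nonzero noise, even a centralized noncausal controller cannot gain more than the logarithmic factor in the worst case. If the target is eventually a polynomial of degree $d$, then almost surely the error tends to zero and every agent ends with exactly $d$ integral states, in addition to its monitor. The bounds are asymptotic, with constants that depend on the network, the target and the noise path.

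## I. Introduction

Can an agent that sees only a noisy relative error find out how much integral action it needs? When the target has a known generator, the internal model principle specifies the required dynamics [2], [3]. In particular, $PI^n$ controllers handle polynomial targets of known degree [4]. A real target may maneuver, change its degree, or have no finite-dimensional generator. Too little integral action then leaves a lag, and too much amplifies noise. Moreover, a large relative error does not tell an agent whether its own model or that of another agent is at fault.

Chen [1] proposed choosing the order online, adding an integrator whenever a monitor reports too little progress. That design assumes exact measurements, an undirected graph, a lower bound on a Laplacian eigenvalue and a prescribed maximum order. It also uses max-consensus so that all agents switch together. For polynomial targets it rejects every insufficient order below the maximum. It is not shown to stop at the right order, and its error is not compared with the best achievable error. Noise and changing topologies are left open.

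Other work treats parts of this problem. Time-varying gains attenuate noise in consensus and in following a leader with a specified model [5]–[7]. Fixed high-order gains lose stability on weakly connected graphs [8], while scale-free adaptive protocols reach a prescribed error level under bounded disturbances [9]. For a single plant, harmonic exosystems of unknown order can be identified online [10], [11].

Statistics supplies a benchmark for signals without a model. From direct observations, one estimator can come within logarithmic factors of an oracle that selects the best piecewise polynomial [12], [13]. The closest causal method is that of Baby and Wang [14], who restart a polynomial least-squares forecaster when a wavelet test fires. In that setting the data do not depend on the forecaster. In a network, an agent's data are produced by other agents that are also switching. One alarm raises a gain, which injects noise and may set off further alarms.

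We show that the benchmark can nevertheless be reached in closed loop without communication. For single-integrator agents on a graph rooted at the target, the contributions are the following.

1. **An oracle inequality (Theorem 1).** One controller matches the piecewise-polynomial benchmark, up to a power of $\log T$, for every target of polynomial growth. It never uses more than $\log_2t$ integrators per agent, although the benchmark may use any degree. Arbitrary switching among connected undirected graphs is also covered.
2. **Minimal order (Theorem 2).** If the target is eventually a polynomial, every agent almost surely ends at exactly the right order.
3. **Optimality (Theorem 3).** Under nonzero noise, no controller beats the benchmark in the worst case. In particular, the same controller is optimal up to logarithms on all classes $|x_0^{(k)}(t)|=O(t^{-\gamma})$ with $0<\gamma<k+1/2$.

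Several ingredients are classical. The gains are multiples of those of the expanding-memory polynomial filter [15]. The storage function is that of recursive least squares [16], and the monitor is a multiscale test in the spirit of [17]. What we add is the closed-loop argument. Each alarm uses up much more error energy than the noise it causes. Conversely, an agent whose monitor is silent does little harm, even when its model is wrong.

Section II collects preliminaries, and Sections III and IV define the problem and the benchmark. Section V gives the controller. Sections VI–VIII prove the three theorems, and Section IX concludes.

## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_I$ for the norm of $L^2(I)$. Let $\mathcal P_q$ be the real polynomials of degree less than $q$, and let
$$D_q(f,I)=\min_{p\in\mathcal P_q}\|f-p\|_I .$$

The relation $X\lesssim Y$ means $X\le cY$ with $c$ finite. The constant may depend on the network, the noise intensity, the target, the initial state and the sample path. It never depends on the time, the horizon or the time interval under consideration.

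Integrals of bounded-variation functions against a continuous path $y$ are defined by integration by parts. For adapted integrands they agree with Itô integrals. If $\psi\in C^1(I)$ has at most $k$ intervals of monotonicity, then
$$\Big|\int_I\psi\,dy\Big|\le 3k\,\sup_I|\psi|\;\operatorname{osc}_I y. \tag{1}$$

### B. Auxiliary lemmas

Let $\mathsf L_j$ be the Legendre polynomials, with $\mathsf L_j(1)=1$. For an order $q$ and a window $[\tau,t]$ of length $\Delta=t-\tau$, define
$$K(t,s)=\frac1\Delta\sum_{j<q}(2j+1)\,\mathsf L_j\Big(\frac{2(s-\tau)}{\Delta}-1\Big),\qquad r[f](t)=f(t)-\int_\tau^tK(t,s)f(s)\,ds .$$

**Lemma 1.**

(i) $r[p]=0$ for $p\in\mathcal P_q$. Also $\|K(t,\cdot)\|^2_{[\tau,t]}=q^2/\Delta$, and $|K(t,s)|\le q^2/\Delta$ for $s\in[\tau,t]$.

(ii) $\sup_I|p|\le q|I|^{-1/2}\|p\|_I$ for $p\in\mathcal P_q$.

(iii) For $j<q$, we have $\partial_s^jK(t,s)|_{s=t}=\kappa_j(q)\Delta^{-j-1}$, where
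$$\kappa_j(q)=\frac{q\,(q+j)!}{(j+1)!\,(q-j-1)!}.$$

(iv) For bounded measurable $f$ and fixed $q$ and $\tau$, we have $\int_\tau^\beta r[f]^2dt=D_q(f,[\tau,\beta])^2$.

*Proof.* Parts (i) and (ii) follow from orthogonality and the bound $|\mathsf L_j|\le1$ on $[-1,1]$.

For (iii), use $\mathsf L_k^{(j)}(1)=(k+j)!/(2^jj!(k-j)!)$ for $k\ge j$. The resulting sum telescopes, because
$$\kappa_j(k+1)-\kappa_j(k)=\frac{(2k+1)(k+j)!}{j!\,(k-j)!},\qquad \kappa_j(j):=0 .$$

For (iv), let $p_t$ be the best approximation of $f$ on $[\tau,t]$. By its optimality, $\|f-p_t\|^2_{[\tau,t]}$ has derivative $(f(t)-p_t(t))^2=r[f](t)^2$ almost everywhere. It tends to zero as $t\downarrow\tau$. ∎

The next lemma trades a high degree for more pieces.

**Lemma 2.** Let $p\in\mathcal P_Q$ satisfy $|p|\le F$ on an interval. Let $M\ge8\pi$ and $\ell\ge1$ be integers. Then on this interval $p$ is uniformly within $6F(4\pi/M)^\ell$ of a piecewise polynomial with $MQ$ pieces of degree less than $\ell$.

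*Proof.* Take the interval $[-1,1]$ and put $v=1/Q$. Bernstein's growth inequality gives $|p|\le \exp(1)F$ inside the ellipse $\{\cos(u+\mathrm iv):u\in\mathbb R\}$. For $\theta\in[0,\pi]$,
$$|\cos(u+\mathrm iv)-\cos\theta|=2\Big|\sin\frac{u+\theta+\mathrm iv}2\Big|\,\Big|\sin\frac{u-\theta+\mathrm iv}2\Big| .$$
Both sine factors are at least $v/2$, and one of them is at least $(\sin\theta)/2$. Hence the ellipse contains the disc about $\cos\theta$ of radius $\rho=(v/2)\max(v,\sin\theta)$.

Cut $[-1,1]$ at the points $\cos(j\eta)$, where $\eta=\pi/(MQ)$. The piece between $\cos\theta$ and $\cos(\theta+\eta)$ has length at most $\eta\sin\theta+\eta^2/2\le(4\pi/M)\rho$. On it, use the first $\ell$ Taylor terms of $p$ at $\cos\theta$. Cauchy's estimates give the stated error. ∎

## III. Problem Formulation

As in [1], agents $\dot x_i=u_i$, $i=1,\dots,n$, must follow a target $x_0$ with consistent offsets $\bar d_i$. Put $e_i=x_i-x_0-\bar d_i$. The sum of the relative errors sensed by agent $i$ is
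$$\sigma_i=\sum_{j=1}^na_{ij}(e_i-e_j)+a_{i0}e_i,\qquad\text{that is,}\qquad \sigma=He,\quad H=L+A_0 .$$
Here $L$ is the Laplacian of the weights $a_{ij}\ge0$, and $A_0=\operatorname{diag}(a_{i0})$. The graph may be directed and time-varying.

Agent $i$ observes only
$$dy_i=\sigma_i\,dt+\sqrt\nu\,dW_i, \tag{2}$$
where $\nu\ge0$ and the $W_i$ are independent standard Brownian motions. Feedback of $y_i$ is understood in the Itô sense. The target is defined on $[1,\infty)$, and control starts at $t=2$.

**Assumption 1.** The matrix $H(t)$ is deterministic, measurable and bounded. There are constants $w_i>0$ and $\lambda>0$ such that $\sum_iw_i\xi_i(H(t)\xi)_i\ge\lambda\|\xi\|^2$ for all $t$ and $\xi$.

This holds for every fixed directed graph in which each agent can be reached from the target, because $H$ is then a nonsingular M-matrix [18, Ch. 6, Thm. 2.3]. It also holds, with $w_i=1$, under arbitrary switching among finitely many connected undirected graphs that each have an agent sensing the target.

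**Assumption 2.** The target is deterministic and measurable, and $|x_0(t)|\le At^a$ for some $A,a\ge0$.

**Problem 1.** Find one control law, using only $y_i$ and the time at agent $i$, that makes
$$E(T)=\int_2^T\|e(t)\|^2dt$$
nearly as small as the complexity of the target allows. The law must not depend on $n$, $H$, $\nu$, $A$, $a$ or $x_0$.

## IV. Target Complexity

The *size* of a piecewise polynomial is its number of coefficients, that is, the sum over its pieces of one plus the degree.

**Definition 1.** The complexity of the target on an interval $I$ is
$$\mathcal C(I)=\inf_f\big\{\operatorname{size}(f)+\|x_0-f\|_I^2\big\},$$
where $f$ ranges over all piecewise polynomials on $I$. We write $\mathcal C(T)=\mathcal C([1,T])$.

The complexity is at least $1$ and is monotone in $I$. We call $I_\ell=[2^{\ell-1},2^\ell)$ the $\ell$th *epoch*. Inside integrals, $\ell$ denotes the index $1+\lfloor\log_2t\rfloor$ of the current epoch.

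**Example 1.**

(a) A target made of $N(T)$ polynomial maneuvers of bounded degree on $[1,T]$ has $\mathcal C(T)\lesssim N(T)$.

(b) Let $x_0\in C^k$ with $|x_0^{(k)}(t)|=O(t^{-\gamma})$, where $k\ge1$ and $\theta=2\gamma/(2k+1)\in(0,1)$. Cut $I_\ell$ into $\lceil2^{(1-\theta)\ell}\rceil$ equal cells. Taylor approximation of degree $k-1$ has squared error $O(1)$ on each cell, so $\mathcal C(T)\lesssim T^{1-\theta}$.

(c) For $t^{3/2}$, $\log t$ or $\sqrt{1+t^2}$, a bounded number of Taylor polynomials of degree $O(\ell)$ gives error $2^{-\ell}$ on $I_\ell$. Hence $\mathcal C(T)\lesssim\log^2T$.

Degrees above $\log_2 t$ gain only a constant factor on each epoch.

**Lemma 3.** Under Assumption 2 there are a function $f$ on $[1,\infty)$ and a constant $c$ such that the following hold on every epoch $I_\ell$.

(i) $f$ has at most $c\,\mathcal C(I_\ell)$ polynomial pieces, each of degree less than $\ell$.

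(ii) $\|x_0-f\|^2_{I_\ell}\le c\,\mathcal C(I_\ell)$.

(iii) $|f|$ and the number of pieces are at most $2^{c\ell}$.

*Proof.* Comparison with the zero function gives $\mathcal C(I_\ell)\le2^{O(\ell)}$. Take a piecewise polynomial of cost at most $2\mathcal C(I_\ell)$. Replace each piece by the best approximation of $x_0$ in the same space $\mathcal P_Q$. By Lemma 1(ii), this piece is bounded by $Q\sup_{I_\ell}|x_0|\le2^{O(\ell)}$.

Now apply Lemma 2 to each piece. A sufficiently large $M$, independent of $\ell$, makes the additional uniform error at most $2^{-\ell}$. ∎

## V. Algorithm

Agent $i$ keeps an order $q_i$, a window start $\tau_i$ and integral states $v_{i1},\dots,v_{i,q_i-1}$. Put $\Delta_i=t-\tau_i$, $v_{i0}=x_i$ and $v_{i,q_i}=0$. The controller is
$$dv_{ij}=v_{i,j+1}\,dt-\ell\,\kappa_j(q_i)\,\Delta_i^{-j-1}\,dy_i,\qquad j=0,\dots,q_i-1. \tag{3}$$
The equation for $j=0$ specifies $u_i$ and does not require the agent to know $x_i$. The window only sets the gains, and no past data are stored.

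The monitor consists of $2\ell+1$ scalar filters,
$$dz_{ik}=\ell^k\,(dy_i-z_{ik}\,dt),\qquad k=-\ell,\dots,\ell. \tag{4}$$
Agent $i$ raises an *alarm* as soon as $z_{ik}^2=\ell^{k+8}$ for some $k$.

Let $h_\ell=\ell^{-\ell}$. Initially $q_i=1$, $\tau_i=1$ and all filters are zero. There are two switching rules.

**At an alarm,** set
$$q_i\leftarrow\min(q_i+1,\ell),\qquad \Delta_i\leftarrow\max(\Delta_i/2,h_\ell).$$
Keep the existing integral states, start any new one at zero, and reset the filters to zero.

**At the end $t=2^\ell$ of an epoch,** set $\Delta_i\leftarrow\min(\Delta_i,t/2)$ and reset the filters to zero. Suppose that the agent had no alarm in this epoch, that $q_i\ge2$, and that
$$\Big\|v_{i,q_i-1}\frac{(\cdot-t)^{q_i-1}}{(q_i-1)!}\Big\|^2_{[t/2,t]}\le\ell^4. \tag{5}$$
Then delete the last integral state and lower $q_i$ by one.

Thus $\tau_i$ never decreases. Throughout epoch $\ell$,
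$$q_i\le\ell,\qquad \Delta_i\ge h_\ell,\qquad \tau_i\ge2^{\ell-2}. \tag{6}$$

The closed loop is well posed. Within an epoch, after padding with zero states, it is a linear stochastic equation with bounded adapted coefficients. Hence $y$ extends continuously to any accumulation point of alarms. Since $|z_{ik}|\le2\ell^k\operatorname{osc}y_i$, each alarm requires an oscillation of $y_i$, since the last reset, that is bounded below within the epoch. So alarms cannot accumulate.

The alarms of agent $i$ and the ends of epochs divide its time axis into *stages*. On a stage $S=[\alpha,\beta]$, the quantities $\ell$, $q=q_i$ and $\tau=\tau_i$ are constant. The *window* of the stage is $\hat S=[\tau,\beta]$. The stage is *long* if $|\hat S|>2h_\ell$ and *short* otherwise. We write $K_i$ and $r_i$ for the objects of Lemma 1 with the agent's current order and window.

The first property of the monitor is that alarms require real error.

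**Lemma 4.** Almost surely, for all large $\ell$, every stage $S$ of agent $i$ in epoch $\ell$ that ends with an alarm satisfies $\|\sigma_i\|_S^2\ge\ell^8/2$.

*Proof.* Fix a filter, put $b=\ell^k$, and let
$$Z(t)=\sqrt\nu\,b\int_{2^{\ell-1}}^t\exp(-b(t-s))\,dW_i(s).$$
On an interval of length $1/b$, $|Z|$ is at most $\exp(1)$ times the modulus of a Gaussian martingale of variance at most $\nu b/2$. So the probability that $|Z|$ exceeds $\ell^4\sqrt b/4$ there is at most $2\exp(-c\ell^8)$, with $c=c(\nu)>0$.

An epoch contains at most $n(2\ell+1)(1+(2\ell)^\ell)$ combinations of an agent, a filter and such an interval. By the Borel–Cantelli lemma, these bounds on $|Z|$ all hold for large $\ell$.

The noise part of $z_{ik}(t)$ on $S$ is $Z(t)-\exp(-b(t-\alpha))Z(\alpha)$, whose modulus is then at most $\ell^4\sqrt b/2$. By the Cauchy–Schwarz inequality, the signal part is at most $\sqrt{b/2}\,\|\sigma_i\|_S$. An alarm requires $|z_{ik}|=\ell^4\sqrt b$, and the claim follows. ∎

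The second property is that, between alarms, the measurement has little correlation with any piecewise polynomial.

**Lemma 5.** Let $S=[\alpha,\beta]$ be a stage of agent $i$ in epoch $\ell$, and let $\beta'\in S$.

(i) The function
$$G(s)=\int_{\max(s,\alpha)}^{\beta'}K_i(t,s)\,dy_i(t),\qquad \tau\le s\le\beta',$$
satisfies $\|G\|_{[\tau,\beta']}\lesssim\ell^{17/2}$.

(ii) Suppose that on $\hat S$ the function $f$ has $k$ polynomial pieces of degree less than $\ell$ and satisfies $|f|\le F$. Then
$$\Big|\int_\alpha^{\beta'}r_i[f]\,dy_i\Big|\lesssim\ell^{17/2}\Big(\sqrt k\,D_q(f,\hat S)+kF\sqrt{h_\ell}\Big).$$

*Proof.* Let $h_\ell\le u\le2^\ell$. One of the filters has a bandwidth $b\in[1/u,\ell/u]$. Its state satisfies $dy_i=z\,dt+dz/b$, and $|z|\le\ell^4\sqrt b$ on $S$. Therefore
$$\operatorname{osc}_Iy_i\le3\ell^{9/2}\sqrt u\qquad\text{for all intervals }I\subset S\text{ with }|I|\le u. \tag{7}$$

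(i) For fixed $s$, $K_i(t,s)$ is a polynomial of degree at most $\ell$ in $1/(t-\tau)$. So it has at most $\ell$ intervals of monotonicity in $t$. On the range of integration, $t-\tau\ge u_0:=\max(s-\tau,h_\ell)$.

Split this range into blocks $u\le t-\tau\le2u$, with $u=2^ju_0$. By (1), (7) and Lemma 1(i), a block contributes $O(\ell^{15/2}u^{-1/2})$. Summing gives $|G(s)|\lesssim\ell^{15/2}u_0^{-1/2}$. Hence
$$\|G\|^2_{[\tau,\beta']}\lesssim\ell^{15}\big(1+\log(2^\ell/h_\ell)\big)\lesssim\ell^{17}.$$

(ii) Let $p\in\mathcal P_q$ be the best approximation of $f$ on $\hat S$, and put $\varphi=f-p$. By Lemma 1, $r_i[f]=r_i[\varphi]$, and $|\varphi|\le(1+\ell)F$ on $\hat S$. We have
$$\int_\alpha^{\beta'}r_i[\varphi]\,dy_i=\int_\alpha^{\beta'}\varphi\,dy_i-\int_\tau^{\beta'}\varphi G\,ds .$$
For smooth paths this is Fubini's theorem. It extends to continuous paths by uniform approximation. The identity is pathwise, so the dependence of $p$ on $\beta$ causes no difficulty.

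By (i), the last integral is $O(\ell^{17/2}\|\varphi\|_{\hat S})$. Split the other integral on the right at the breakpoints of $f$.

- A piece $I$ with $|I|\ge h_\ell$ contributes $O(\ell^{13/2}\|\varphi\|_I)$, by (1), (7) and Lemma 1(ii).
- A shorter piece contributes $O(\ell^{13/2}F\sqrt{h_\ell})$, by (1) and (7).

Finally, $\sum_I\|\varphi\|_I\le\sqrt k\,\|\varphi\|_{\hat S}=\sqrt k\,D_q(f,\hat S)$. ∎

Halving the window also limits how often a point of the past is reused.

**Lemma 6.** A point $s$ lies in the windows of $O(\ell^2)$ long stages of agent $i$ in epoch $\ell$. Up to time $2^m$, it lies in the windows of $O(m^2)$ long stages of that agent.

*Proof.* List the long stages of epoch $\ell$ whose windows contain $s$. Each one except possibly the last ends with an alarm. This alarm advances $\tau$ by
$$|\hat S|/2\ge\max\big((s-\tau)/2,\,h_\ell\big).$$
So $s-\tau$ at least halves from one listed stage to the next. It lies in $[h_\ell,2^\ell]$ for all listed stages but the last. There are therefore at most $2+\log_2(2^\ell/h_\ell)\lesssim\ell^2$ of them. By (6), at most three epochs can have windows containing $s$. ∎

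## VI. Stability

We represent the state of agent $i$ by the polynomial
$$P_i(t,s)=\sum_{j<q_i}v_{ij}(t)\frac{(s-t)^j}{j!}.$$
Then $P_i(t,t)=x_i(t)$. Within a stage, (3) and Lemma 1(iii) give
$$d_tP_i(t,s)=-\ell\,K_i(t,s)\,dy_i(t). \tag{8}$$

Define
$$V_i(t)=\|P_i(t,\cdot)-\bar d_i-x_0\|^2_{[\tau_i,t]},\qquad V=\sum_iw_iV_i .$$
By Lemma 1(i), the inner product of $P_i(t,\cdot)-\bar d_i-x_0$ with $K_i(t,\cdot)$ equals $e_i+r_i[x_0]$. Itô's formula therefore yields
$$dV_i=e_i^2\,dt-2\ell\,\big(e_i+r_i[x_0]\big)\,dy_i+\nu\ell^2\frac{q_i^2}{\Delta_i}\,dt. \tag{9}$$

Adding a zero state leaves $P_i$ unchanged, and shortening the window cannot increase $V_i$. By (5), a deletion increases $\sqrt{V_i}$ by at most $\ell^2$. Thus $V$ serves for all combinations of orders and windows. Write $V^*(T)=\sup_{2\le t\le T}V(t)$.

**Lemma 7.** Let Assumptions 1 and 2 hold. Fix a deterministic, locally bounded, measurable function $f$, and put $\delta=x_0-f$. For $T=2^m$ define
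$$R(T)=\sum_i\int_2^T\ell\,r_i[\delta]^2dt,\qquad B(T)=\sum_i\sup_{t\le T}\Big|\int_2^t\ell\,r_i[f]\,dy_i\Big| .$$
Then almost surely
$$V^*(T)+E(T)\lesssim m^7+R(T)+B(T).$$

*Proof.* Insert $r_i[x_0]=r_i[\delta]+r_i[f]$ into (9), sum with the weights $w_i$, and integrate up to $t\le T$. The terms containing $r_i[f]$ are $O(B(T))$. Any finite number of initial epochs contributes $O(1)$. Put $X(t)=\int_2^t\ell\|e\|^2$. Four contributions remain.

*Drift.* By Assumption 1 and Young's inequality, for large $\ell$,
$$\sum_iw_i\Big[e_i^2-2\ell(e_i+r_i[\delta])\sigma_i\Big]\le-\lambda\ell\|e\|^2+c\,\ell\sum_ir_i[\delta]^2 .$$
This contributes at most $-\lambda X(t)+cR(T)+O(1)$.

*Martingale.* The local martingale $\mathcal M=2\sqrt\nu\sum_iw_i\int\ell(e_i+r_i[\delta])\,dW_i$ satisfies $\langle\mathcal M\rangle_t\lesssim m(X(t)+R(T))$. By time change and the law of the iterated logarithm [19], $\sup_t(|\mathcal M_t|-\langle\mathcal M\rangle_t^{2/3})$ is almost surely finite. Young's inequality gives
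$$|\mathcal M_t|\le\tfrac\lambda4\big(X(t)+R(T)\big)+O(m^2).$$

*Itô correction.* Suppose that agent $i$ has had $N$ alarms so far in epoch $\ell$. Each alarm lowers $\log\Delta_i$ by at most $\log2$, and $h_\ell\le\Delta_i\le2^\ell$. Hence $\int dt/\Delta_i\lesssim\ell^2+N$ over this part of the epoch.

The last term of (9) therefore contributes $O(\ell^6+\ell^4N)$. By Lemma 4, for large $\ell$ we have $\ell^4N\lesssim\ell^{-4}\int\|e\|^2$ over the same interval. The total is at most $O(m^7)+\frac\lambda4X(t)$.

*Deletions.* There are at most $nm$ of them. Together they add $O(m^3\sqrt{V^*(T)}+m^5)$, which is at most $\frac14V^*(T)+O(m^6)$.

Combining these bounds gives
$$V(t)+\tfrac\lambda2X(t)\le\tfrac14V^*(T)+O\big(m^7+R(T)+B(T)\big).$$
Taking the supremum over $t$ bounds $V^*(T)$. Setting $t=T$ then bounds $E(T)\le X(T)$. ∎

**Theorem 1 (Oracle inequality).** Let Assumptions 1 and 2 hold. For every $\nu\ge0$ and every initial position, the controller of Section V satisfies, almost surely,
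$$E(T)+V^*(T)=O\big((\log T)^{24}\,\mathcal C(T)\big)\qquad\text{as }T=2^m\to\infty. \tag{10}$$
For arbitrary $T$, the same bound holds with $\mathcal C(2T)$. At time $t$, each agent has at most $\log_2t$ integral states and $2\log_2t+3$ filter states.

*Proof.* The state counts follow from (4) and (6). The bound for arbitrary $T$ follows from (10) by monotonicity.

To prove (10), take $f$ from Lemma 3, put $\delta=x_0-f$, and write $\mathcal C=\mathcal C(2^m)$. Count the ends of epochs as breakpoints of $f$. Since $\mathcal C(I_\ell)\le\mathcal C$ for $\ell\le m$,
$$\#\{\text{breakpoints in }[1,T]\}+\|\delta\|^2_{[1,T]}\lesssim m\,\mathcal C. \tag{11}$$

Call a quantity attached to epoch $\ell$ *negligible* if it is at most $2^{O(\ell)}\sqrt{h_{\ell-1}}$. Even after multiplication by a fixed power of $\ell$, such a quantity is at most $1$ for all large $\ell$. We again ignore finitely many initial epochs.

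*Step 1: the model mismatch on a window is controlled by the tracking error.* We claim that every stage $S$ of agent $i$ in epoch $\ell$ satisfies
$$D_q(f,\hat S)\lesssim\|e_i\|_{\hat S}+\|\delta\|_{\hat S}+\ell^{23/2}. \tag{12}$$

Put $h=h_{\ell-1}$ and $F=\sup_{\hat S}|f|$. If $|\hat S|\le4\ell^2h$, the left side is at most $F|\hat S|^{1/2}$, which is negligible.

Otherwise let $J=[\tau+2h,\beta]$. Consider the stages of agent $i$, up to and including $S$, that end after $\tau+2h$. By (6), they belong to epochs $\ell-1$ and $\ell$. Their windows start no later than $\tau$, so they are long and their windows contain $\tau+2h$. By Lemma 6 there are $O(\ell^2)$ of them.

For $s\in J$, integrate (8) from $t=s$ to $t=\beta^-$. This writes $x_i(s)-P_i(\beta^-,s)$ as a sum over these stages of the functions $G$ of Lemma 5(i). Each is extended by zero after the end of its stage and multiplied by at most $\ell$. There is also at most one deletion term. It comes from time $2^{\ell-1}$, is present only for $s<2^{\ell-1}$, and has norm at most $\ell^2$ by (5). Hence
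$$\|P_i(\beta^-,\cdot)-x_i\|_J\lesssim\ell^2\cdot\ell\cdot\ell^{17/2}=\ell^{23/2}.$$
Comparing $f$ with $P_i(\beta^-,\cdot)-\bar d_i\in\mathcal P_q$ shows that $D_q(f,J)$ obeys the bound in (12).

It remains to pass from $J$ to $\hat S$. Let $p$ attain $D_q(f,J)$. By Lemma 1(ii),
$$\|p\|_{\hat S}^2\le\|p\|_J^2+\frac{2hq^2}{|\hat S|}\|p\|_{\hat S}^2\le|\hat S|F^2+\tfrac12\|p\|_{\hat S}^2 .$$
Thus $|p|\le\sqrt2\,\ell F$ on $\hat S$. It follows that $\|f-p\|_{\hat S\setminus J}$ is negligible, which proves (12).

*Step 2: short stages.* For a short stage, $\|f\|_{\hat S}$ and $\|\delta\|_{\hat S}$ are negligible. By Lemmas 1(iv), 3(iii) and 5(ii), so is its contribution to $R(T)$ and $B(T)$.

By Lemma 4, the number of stages in epoch $\ell$ is $O(1+\ell^{-8}\int_{I_\ell}\|e\|^2)$. So, for any fixed $\varepsilon>0$, all short stages together contribute at most $\varepsilon E(T)+O(m)$.

*Step 3: long stages.* Lemma 6 and (11) give
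$$\sum_{S\text{ long}}\|e_i\|_{\hat S}^2\lesssim m^2E(T),\qquad\sum_{S\text{ long}}\|\delta\|_{\hat S}^2\lesssim m^3\mathcal C. \tag{13}$$
By Lemma 1(iv), the long stages contribute $O(m^4\mathcal C)$ to $R(T)$.

For $B(T)$, note that $r_i[f]=0$ almost everywhere on $S$ if $q=\ell$ and $\hat S$ has no interior breakpoint. Call all other long stages *bad*.

An agent has at most $3m$ stages with $q<\ell$. Indeed, each of them ends with an order increase or at the end of an epoch. There are at most $m$ epochs, at most $m$ deletions, and hence at most $2m$ increases.

Let $k_S$ be the number of pieces of $f$ on $\hat S$. Lemma 6 and (11) now give
$$\sum_{S\text{ bad}}k_S\lesssim m^3\mathcal C. \tag{14}$$
By Lemma 5(ii) and (12), the contribution of the bad stages to $B(T)$ is at most a constant times
$$m^{19/2}\sum_i\sum_{S\text{ bad}}\sqrt{k_S}\,\big(\|e_i\|_{\hat S}+\|\delta\|_{\hat S}+m^{23/2}\big)\lesssim m^{12}\sqrt{\mathcal C\,E(T)}+m^{24}\mathcal C .$$
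Here we used the Cauchy–Schwarz inequality, (13), (14) and $\sqrt{k_S}\le k_S$.

*Step 4: conclusion.* By Young's inequality, Steps 2 and 3 give
$$R(T)+B(T)\le2\varepsilon E(T)+O(m^{24}\mathcal C)$$
for every fixed $\varepsilon>0$. Insert this into Lemma 7 and take $\varepsilon$ small enough to absorb $E(T)$. This proves (10). ∎

**Remark 1.** No agent has to decide whether an error is its own or a neighbor's. An alarm caused by a neighbor uses error energy of order $\ell^8$ and adds noise energy only of order $\ell^4$. The count (14) does not depend on the number of alarms. Together these facts prevent cascades of alarms from sustaining themselves.

**Remark 2.** The average error $E(T)/T$ tends to zero almost surely whenever $\mathcal C(T)=o(T/\log^{24}T)$. For the targets of Example 1(c), which no linear time-invariant exosystem generates, the total error $E(T)$ is polylogarithmic.

## VII. Detection of Insufficient and Superfluous Orders

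A polynomial of degree $d$ calls for $d$ integral states. We now show that every agent finds this number, whatever the target did earlier.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $x_0$ coincide for large $t$ with a polynomial of degree $d\ge0$, where constants have degree $0$. Then almost surely there are only finitely many alarms, $q_i(t)=d+1$ for every $i$ and all large $t$, and
$$\|e(t)\|^2=O\big(\log^3t/t\big).$$

*Proof.* The complexity is bounded, so Theorem 1 gives $V^*(2^m)\lesssim m^{24}$.

*Insufficient orders disappear.* Suppose that agent $i$ has no alarm in a late epoch $\ell$. Just after the update at $t=2^\ell$, its window is $[t/2,t]$. If its order were then at most $d$, scaling would give
$$V_i\ge D_d(x_0,[t/2,t])^2=c\,t^{2d+1},\qquad c>0 .$$
This contradicts the bound on $V^*$. So a late epoch without alarms ends with $q_i\ge d+1$, even after a possible deletion.

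A late epoch with an alarm has no deletion, and it raises any order that is at most $d$. Hence $q_i(t)\ge d+1$ for all $i$ and all large $t$.

*Alarms stop.* By (6) and Lemma 1(i), we now have $r_i[x_0]=0$ for large $t$. Lemma 7 with $f=0$ gives $E(2^m)\lesssim m^7$. By Lemma 4, an alarm in a late epoch $m$ requires $E(2^m)\gtrsim m^8$. So there are finitely many alarms. The orders are then eventually nonincreasing, and hence eventually constant.

*Superfluous orders disappear.* For large $t$ we now have $\Delta_i\ge t/2$, bounded orders and no deletions. Repeat the proof of Lemma 7 with $f=0$. The Itô correction is now $O(m^3)$, and the deletions contribute $O(1)$. Hence $V^*(2^m)\lesssim m^3$.

Suppose that a final order satisfies $q_i\ge d+2$. Then $v_{i,q_i-1}$ is the highest derivative of the polynomial $P_i(t,\cdot)-\bar d_i-x_0\in\mathcal P_{q_i}$. By scaling and equivalence of norms on $\mathcal P_{q_i}$, the left side of (5) is $O(V_i)=O(\ell^3)$. For large $\ell$ this forces a deletion, a contradiction. Thus $q_i=d+1$.

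Finally, Lemma 1(ii) gives $e_i^2\le q_i^2V_i/\Delta_i\lesssim\log^3t/t$. ∎

**Remark 3.** Under noise, a causal rule that only adds states cannot end at the right order almost surely for every polynomial. For a target of degree $d+1$, such a rule must exceed order $d+1$ by some finite time with positive probability. For $\nu>0$, the laws of the measurements under two targets are equivalent on finite horizons, by Girsanov's theorem. The rule therefore also overshoots with positive probability for a target of degree $d$.

## VIII. Optimality

We compare with controllers that know the graph, all agent positions and all measurements. Their information about the target is the record
$$dY=dy-H(x-\bar d)\,dt=-H\mathbf 1\,x_0\,dt+\sqrt\nu\,dW .$$
A *centralized controller* is any rule that makes the trajectory $x(\cdot)$ a measurable function of $Y$ and an independent random seed. It may be nonlinear, discontinuous or noncausal. This includes every feedback law whose closed loop has a unique strong solution. The following bound uses Assouad's classical argument [20].

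**Theorem 3.** Let $\nu>0$ and let Assumption 1 hold. Take integers $1\le N_\ell\le2^{O(\ell)}$, and put $A_m=\sum_{\ell=2}^mN_\ell$. For every centralized controller and every agent $i$, there is a smooth target satisfying Assumption 2 such that $\mathcal C(2^m)\le1+A_m$ for all $m$, and
$$A_m^{-1}\int_2^{2^m}e_i^2\,dt$$
does not tend to zero in probability.

*Proof.* For $\ell\ge2$, cut $I_\ell$ into $N_\ell$ equal cells. Fix a smooth bump supported in $(0,1)$. Let $\psi_J$ be its rescaled copy on a cell $J$, normalized so that $\|\psi_J\|_J=1$. Take
$$x_0=\sum_J\epsilon_J\psi_J$$
with independent uniform signs $\epsilon_J$. Every such target satisfies Assumption 2. Comparison with zero gives $\mathcal C(2^m)\le1+A_m$.

Given the other signs, deciding $\epsilon_J$ from $Y$ is a test between two Gaussian shifts. Its error probability is at least
$$\pi_0=\Phi\big(-\sup_t\|H(t)\mathbf 1\|/\sqrt\nu\big)>0,$$
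where $\Phi$ is the standard normal distribution function. If $\|e_i\|_J<1$, the sign of $\int_J(x_i-\bar d_i)\psi_J$ equals $\epsilon_J$. Hence $\|e_i\|_J\ge1$ with probability at least $\pi_0$.

Let $U_m\in[0,1]$ be the fraction of cells in $[2,2^m]$ with $\|e_i\|_J\ge1$. Then $\mathbb E\,U_m\ge\pi_0$. By the reverse Fatou lemma, some fixed sign sequence satisfies $\limsup_m\mathbb E[U_m\mid\epsilon]\ge\pi_0$. Since $\int_2^{2^m}e_i^2\ge A_mU_m$, this target has the required property. ∎

**Corollary 1.** Let Assumption 1 hold. Let $k\ge1$, $0<\gamma<k+1/2$ and $\theta=2\gamma/(2k+1)$. For every $C^k$ target with $|x_0^{(k)}(t)|=O(t^{-\gamma})$, the controller of Section V achieves
$$E(T)/T=O\big(T^{-\theta}\log^{24}T\big)\qquad\text{almost surely.}$$
If $\nu>0$, no centralized controller achieves $E(T)/T=o(T^{-\theta})$ in probability for all such targets, even if it knows $k$ and $\gamma$.

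*Proof.* Such targets satisfy Assumption 2, so the upper bound follows from Theorem 1 and Example 1(b).

For the lower bound, take $N_\ell=\lceil2^{(1-\theta)\ell}\rceil$ in Theorem 3. The cells have length of order $2^{\theta\ell}$, so $|\psi_J^{(k)}|\lesssim2^{-\theta\ell(k+1/2)}=2^{-\gamma\ell}$. The constructed target therefore lies in the class, and $A_m$ is of order $2^{(1-\theta)m}$. ∎

## IX. Conclusion

Single-integrator agents with noisy relative measurements can adapt their integral action without messages and without knowing the graph or the target. For targets of polynomial growth, $O(\log t)$ states per agent suffice to come within a polylogarithmic factor of the piecewise-polynomial benchmark. Under nonzero noise, centralized controllers cannot beat this benchmark in the worst case. When the target settles into a polynomial, every agent retains exactly the integrators it needs, although its monitor keeps running.

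The results are asymptotic. The exponent $24$ has not been optimized, the dependence of the constants on the graph has not been quantified, and the gains are not bounded uniformly in time. For general targets, the guarantee concerns the integrated error rather than pointwise convergence. We have not shown that logarithmically many states are necessary. Determining the least number of states and the least logarithmic loss remains open.
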